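# Bounded Folding Loss at Every Occupancy Below 100%: Gaussian Random Demodulation of Signals with a Fixed Number of Bands

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random demodulator multiplies its input by random weights and sums blocks of $d$ Nyquist samples. Its standard guarantees require a sampling rate that exceeds the signal's information rate by a factor growing with the observation time. We remove this factor, in the discrete periodic model, for signals with a fixed number of bands.

Suppose the bands fill any fixed fraction $\rho<1$ of the downsampled spectrum and the weights are Gaussian. With probability tending to one, the least-squares folding loss is at most $Cd$ for all band positions simultaneously. The constant depends only on $\rho$ and the number of bands, and no linear front end achieves a loss below $d$ at every position. The same order of loss is attained without knowing the bands, for each signal chosen independently of the weights and regardless of its dynamic range.

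Both conclusions hold for $\pm1$ weights when $d$ is large enough in terms of $\rho$ and the number of bands. For $\pm1$ weights and $d=2$ the loss can diverge. For Gaussian weights and $d\ge3$, we also show that the small eigenvalues of the Gram matrix have a log-normal tail, so the loss stays bounded although the condition number does not.

## 1. INTRODUCTION

Wideband receivers often face a few transmitters, each occupying a contiguous band at an unknown frequency. An analog-to-information receiver tries to digitize this environment at a rate set by the occupied bandwidth alone. The lowest conceivable rate is the Landau rate [1], at which the signals fill 100 percent of the downsampled spectrum.

Forsythe et al. [2] reported that a very simple front end comes close to this limit. Their receiver is a random demodulator followed by a search over contiguous bands, called Variable Projection and Unfolding (VPU). With Gaussian weights and no noise, it recovered 62 frequency bins from 64 samples. They also identified the penalty paid in noise, the *folding loss*, and observed in simulation that it rises with occupancy. This leaves open whether high occupancy is usable over long observations, or whether the loss diverges beyond some critical occupancy.

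Divergence is a real possibility. For samples taken at random times, the simulations of [3] indicate an eigenvalue tail heavy enough to cause it at about 35 percent occupancy. We show that, for a fixed number of bands, the Gaussian random demodulator has no critical occupancy below 100 percent.

**Folding Loss** A loss of order $d$ is the known price of linear downsampling by $d$ [4, 5]. The usual matching upper bounds assume a well-conditioned sensing matrix. For a demodulator acquiring $q$ of $N$ frequencies, the guarantees of Tropp et al. [6] require at least order $q\log N$ samples, and the restricted isometry bounds of [6, 7] require further logarithms.

Davenport and Wakin [8] prove multiband guarantees for dense random matrices and study the demodulator numerically. Rates near the minimum have been approached with other front ends, including multicoset samplers [9], dual-frequency aliasing converters [10] and spatially coupled matrices [11]. We know of no earlier proof that the demodulator's loss stays bounded at a fixed positive occupancy. Theorem 2 gives this at every occupancy below one, for Gaussian weights and for sign weights with large $d$.

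**Unknown Bands** Recovering *all* multiband signals with one linear front end requires twice the Landau rate [12]. Under the hypotheses of Theorem 2, Theorem 3 shows that each fixed signal is recovered at any rate above the Landau rate, with loss $O(d)$. The estimator minimizes the VPU residual over a list of supports. We do not analyze the greedy ordering of the search used in [2].

**Rare Events** The smallest eigenvalue of the Gram matrix can tend to zero, because a long record contains short stretches of weights that nearly annihilate some pulse. This is the mechanism behind Lifshitz tails in disordered media [13]. Our task is to show that such stretches are too rare to affect the mean square error. The proof combines the Turán–Nazarov inequality [14] with row-by-row exposure of a determinant, a standard device for random matrices [15]. The determinant is weighted by the amplitude profile of the offending pulse, which makes $\rho<1$ the only restriction on occupancy.

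Section 2 describes the receiver. Section 3 states and proves the bounds, and Section 4 lists open questions.

## 2. RANDOM DEMODULATION OF MULTIBAND SIGNALS

### 2.1 FRONT END AND SIGNAL MODEL

Let $m$ be the number of output samples, $d\ge2$ the integer downsampling factor, and $N=dm$. A signal is an $N$-periodic sequence $f:\mathbb Z\to\mathbb C$. Its $j$th block is $f_j=(f(jd+l))_{0\le l<d}$, and we write

$$|f_j|^2=\frac1d\sum_{l=0}^{d-1}|f(jd+l)|^2,\qquad \|f\|^2=\sum_{j=0}^{m-1}|f_j|^2 .$$

The front end produces

$$(\Theta f)_j=\frac1{\sqrt d}\sum_{l=0}^{d-1}\theta_{j,l}\,f(jd+l). \tag{1}$$

The vectors $\theta_0,\dots,\theta_{m-1}\in\mathbb R^d$ are independent and are extended periodically in $j$. Outputs carry the Euclidean norm. We consider two ensembles, each with a parameter $H$.

- *Gaussian weights.* The vector $\theta_j$ is uniform on the sphere of radius $\sqrt d$, and $H=\infty$. This is an i.i.d. Gaussian row after the noise whitening performed by the maximum likelihood receiver.
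- *Sign weights.* The vector $\theta_j$ is uniform on $\{\pm1\}^d$, and $H=\log d$.

Fix an integer $K\ge1$ and an occupancy $\rho\in(0,1)$. A *band* is a cyclic interval of $\mathbb Z_N$. A support $S\subset\mathbb Z_N$ is *admissible* if it has at most $\rho m$ bins in at most $K$ bands. For real signals both sidebands are counted. Let $\mathcal S$ be the family of admissible supports with exactly $q=\lfloor\rho m\rfloor$ bins.

Write $F_S$ for the span of the tones $e^{2\pi ikt/N}$, $k\in S$. The Gram operator $G_S$ on $F_S$ is defined by $\langle G_Sf,f\rangle=\|\Theta f\|^2$, so $\mathrm E\,G_S=I$. Let $\nu_S(\lambda)$ be the number of its eigenvalues that are at most $\lambda$.

### 2.2 FOLDING LOSS

The receiver observes $y=\Theta(x+v)$, where $v$ is independent white Gaussian noise of variance $\sigma^2$, real or circular complex. The rows of $\Theta$ are orthonormal, so $\Theta v$ is also white with variance $\sigma^2$.

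If $x\in F_S$ and $S$ is known, least squares has mean square error $\sigma^2\operatorname{tr}G_S^{-1}$. A Nyquist-rate receiver has error $\sigma^2q/d$ in the same norm. The folding loss is the ratio

$$\mathcal L(S)=\frac dq\operatorname{tr}G_S^{-1}, \tag{2}$$

taken to be infinite if $G_S$ is singular.

For any whitened linear front end with $m$ outputs, $\operatorname{tr}G_S$ averages to at most $q$ over the $N$ translates of $S$. Since $\operatorname{tr}G_S^{-1}\ge q^2/\operatorname{tr}G_S$, the average loss is at least $d$.

### 2.3 VARIABLE PROJECTION

Suppose the support is unknown, and let $\mathcal C\subset\mathcal S$ be a deterministic list of candidates. The variable projection estimate is

$$(\hat S,\hat x)\in\arg\min\{\|y-\Theta f\|:\ S\in\mathcal C,\ f\in F_S\}. \tag{3}$$

This is the criterion in equation (16) of [2]. The full list has $O(N^{2K})$ members, so the search takes polynomial time for fixed $K$.

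## 3. PERFORMANCE BOUNDS

### 3.1 SUMMARY OF RESULTS

The positive constants $c,C,d_0$ depend only on $K$ and $\rho$. In particular, they do not depend on $d$. **Theorems 1–3 assume either Gaussian weights with $d\ge2$, or sign weights with $d\ge d_0$.** Limits are taken as $m\to\infty$ with $K,\rho,d$ fixed.

**Theorem 1 (small eigenvalues).** *For every admissible $S$ and $C\le\Lambda\le cm$,*

$$\mathrm E\,\nu_S(e^{-\Lambda})\le m\exp\big(-c\Lambda\min(\Lambda,H)\big).$$

**Theorem 2 (folding loss).** *With probability tending to one,*

$$\max_{S\in\mathcal S}\mathcal L(S)\le Cd .$$

*For Gaussian weights, also $\min_{S\in\mathcal S}\lambda_{\min}(G_S)\ge e^{-C\sqrt{\log m}}$ with probability tending to one.*

**Theorem 3 (unknown bands).** *Let $x$ be a deterministic signal in $F_{S_0}$ for some $S_0\in\mathcal C$, and let $\sigma\ge0$. With probability tending to one, uniformly in $x$, $\sigma$ and $\mathcal C$, the estimate (3) satisfies*

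$$\|\hat x-x\|^2\le Cd\cdot\frac{\sigma^2q}{d}.$$

The last factor is the error of a Nyquist-rate receiver that knows $S_0$. The bound does not involve the amplitudes in $x$, so a strong band does not raise the guaranteed error level for a weak one.

**Theorem 4 (limitations).**

*(a) For Gaussian weights and $d\ge3$, there are $c',C'>0$, depending on $K,\rho,d$, such that every $S\in\mathcal S$ satisfies*

$$\mathrm E\,\nu_S(e^{-\Lambda})\ge m\,e^{-C'\Lambda^2}\qquad(C'\le\Lambda\le c'm).$$

*For each such $S$, we have $\lambda_{\min}(G_S)\le e^{-c'\sqrt{\log m}}$ with probability tending to one.*

*(b) For sign weights with $d=2$, $K\ge2$ and $\rho\ge1/2$, there is a deterministic $S\in\mathcal S$ such that $\mathcal L(S)\ge m^{1/10}$ with probability tending to one.*

Part (a) shows that the Gaussian exponents in Theorems 1 and 2 have the right order for $d\ge3$. It also shows that no restricted isometry bound for $\Theta$ could prove Theorem 2. Part (b) shows that sign weights need some condition on $d$.

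### 3.2 FROM SMALL EIGENVALUES TO PEAKS

Write $\langle\tau\rangle=1+|\tau|$.

**Definition 1.** *Block $i$ is an $s$-peak for a space of signals $F$ if some $f\in F$ satisfies*

$$|f_i|=e^s,\qquad |f_j|\le e^s\langle j-i\rangle,\qquad |(\Theta f)_j|\le\langle j-i\rangle\quad\text{for all }j\in\mathbb Z. \tag{4}$$

**Lemma 1.** *Let $Z\subset\mathbb Z_m$ be the set of $s$-peaks for $F$. Every $f\in F$ satisfies*

$$\|f\|^2\le3e^{2s}\|\Theta f\|^2+3\sum_{i\in Z}|f_i|^2. \tag{5}$$

*If $F=F_S$ with $S$ admissible, then $\nu_S(e^{-2s}/6)\le6|Z|$.*

*Proof.* Put $b_i=\max\{|(\Theta f)_i|,\ e^{-s}|f_i|\mathbf 1_Z(i)\}$. For $\delta>0$ define the periodic sequence

$$\mu_j=\delta+\max_{i\in\mathbb Z}\frac{b_i}{\langle j-i\rangle}.$$

It satisfies $\mu_j\le\mu_i\langle j-i\rangle$. Let $i$ maximize $|f_i|/\mu_i$, and suppose the maximum exceeds $e^s$. Rescaling $f$ so that $|f_i|=e^s$ gives (4), so $i\in Z$. But then $\mu_i\ge e^{-s}|f_i|$, a contradiction.

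Hence $|f_j|\le e^s\mu_j$ for all $j$. Letting $\delta\to0$ and using $\sum_j\langle j\rangle^{-2}<3$ gives (5).

The quadratic form $\sum_{i\in Z}|f_i|^2$ has trace $|Z||S|/m\le|Z|$ on $F_S$. If $\nu=\nu_S(e^{-2s}/6)>0$, the corresponding spectral subspace contains a unit vector on which this form is at most $|Z|/\nu$. Then (5) gives $1\le\frac12+3|Z|/\nu$. ∎

### 3.3 PEAKS ARE RARE

The following lemma is the main step. The extra signal $x$ is needed only for Theorem 3.

**Lemma 2.** *There are $A,c,s_0>0$, depending only on $K,\rho$, with the following property. Let $S,S_0$ be admissible, fix $x\in F_{S_0}$, and let $s$ be an integer with $\min(s,H)\ge s_0$ and $As\le m$. For each block $i$ there is an event $\mathcal B_i(s)$ such that:*

1. *it occurs whenever $i$ is an $s$-peak for $F_S+\mathbb Cx$;*
2. *it depends only on the $\theta_j$ with $|j-i|\le As/2$;*
3. $\mathrm P(\mathcal B_i(s))\le\exp(-cs\min(s,H))$.

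We use three standard facts, in which $C_0$ is an absolute constant.

**(F1)** (Turán–Nazarov [14].) If $p(\xi)=\sum_{k=1}^r a_ke^{2\pi in_k\xi}$ with distinct integers $n_k$, and $E\subset\mathbb R/\mathbb Z$ has positive measure, then
$$\sum_k|a_k|\le(C_0/|E|)^{r-1}\sup_E|p|.$$

**(F2)** For both ensembles, the subgaussian norm of $\theta_j\cdot z$ is at most $C_0\|z\|_2$ [16].

**(F3)** If at least $\varepsilon d$ entries of $z\in\mathbb C^d$ have modulus at least one, then
$$\mathrm P\big(|d^{-1/2}\theta_j\cdot z|\le\tau\big)\le C_0\varepsilon^{-1/2}(\tau+e^{-H/2}).$$

To obtain (F3), pass to the real or imaginary part of $z$. For Gaussian weights, use $\mathrm P(|\theta_{j,0}|\le\tau)\le C_0\tau$. For signs, use Erdős's theorem [17]: a random signed sum with $r$ coefficients of modulus at least one falls in a given open interval of length two with probability $O(r^{-1/2})$.

*Proof of Lemma 2.* Take $i=0$. Choose $\eta>0$, with $1/\eta$ an integer, such that

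$$(1+\eta)^2(\rho+3K\eta)\le(1+\rho)/2. \tag{6}$$

All estimates below hold once $s$ exceeds a constant depending on $K,\rho$.

Frequencies are measured in $\mathbb R/\mathbb Z$. Those of $F_S$ lie in a union $\Omega$ of at most $K$ arcs of total length at most $\rho/d$. Define $\Omega_0$ likewise for $S_0$, and put

$$\Omega^+=(\Omega\cup\Omega_0)+[-\eta/d,\eta/d].$$

This is a union of at most $2K$ arcs, each of length at most $1/d$.

**Step 1: A window and a reproducing kernel.** Set $\ell=s/\eta$ and

$$W(\tau)=\left(\frac{\sin(\pi\tau/\ell)}{\pi\tau/\ell}\right)^{2s}.$$

The spectrum of $W$ lies in $[-\eta,\eta]$. Also $0\le W\le1$, $W\ge1/2$ on $[-1,1]$, and

$$W(\tau)\le\pi^{-2s}(\ell/|\tau|)^{2s}. \tag{7}$$

There is a sequence $\kappa$ whose Fourier transform equals one on $\Omega^+$ and which satisfies

$$|\kappa(t)|\le\frac Cd\,\langle t/d\rangle^{-3}\,W(t/d). \tag{8}$$

Indeed, for $d\ge8$ take smooth bumps $\varphi_r$ equal to one within $1/d$ of the centers of the arcs and supported within $2/d$ of them. Let $\hat\kappa_0=1-\prod_r(1-\varphi_r)$. Three integrations by parts give $|\kappa_0(t)|\le Cd^{-1}\langle t/d\rangle^{-3}$, and $\kappa(t)=\kappa_0(t)W(t/d)$ has the required properties. For $d<8$, take the unit impulse.

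Let $\omega(\tau)=1$ for $|\tau|\le2\ell$, and $\omega(\tau)=e^{2s}\langle\tau\rangle$ otherwise. Define

$$Y_j=\sum_{t\in\mathbb Z}\omega(t/d-j)\,\Big|d^{-1/2}\sum_l\theta_{j,l}\,\kappa(jd+l-t)\Big| .$$

By (F2), (7), (8) and the triangle inequality, $Y_j$ has subgaussian norm at most $C$. Therefore

$$\mathrm P(Y_j>s)\le2e^{-cs^2}. \tag{9}$$

Any finite sum $h$ of tones with frequencies in $\Omega^+$ satisfies $h=\kappa*h$. Hence

$$|(\Theta h)_j|\le Y_j\,\sup_t\frac{|h(t)|}{\omega(t/d-j)}. \tag{10}$$

**Step 2: A peak is wide.** Let $f\in F_S+\mathbb Cx$ satisfy (4) with $i=0$. From $f=\kappa*f$ we get

$$|f(t)|\le Ce^s\langle t/d\rangle. \tag{11}$$

Define the logarithmic mass

$$\Phi(R)=\frac1d\sum_{-Rd\le t<Rd}\log^+|f(t)|.$$

We claim that, for some $c_1=c_1(K,\rho)>0$,

$$\Phi(4\ell)\ge c_1s^2. \tag{12}$$

By (11) and $|f_0|=e^s$, at least $cd$ points $t_0$ of block 0 have $|f(t_0)|\ge e^s/2$. Put $d'=\lfloor d/2\rfloor$. These points represent at least $cd/3$ residue classes modulo $d'$. For one such point consider

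$$a_k=f(t_0+kd')\,W(kd'/d),\qquad k\in\mathbb Z.$$

The Fourier transform of this sequence is supported on a set of measure at most $\rho+2K\eta$. It therefore vanishes on a set $E$ of measure at least $(1-\rho)/2$.

Call $k$ *large* if $|k|d'\le\ell d$ and $|f(t_0+kd')|\ge e^{s/2}$. By (7) and (11), the sum of $|a_k|$ over all other $k$ is at most $Cse^{s/2}$. The trigonometric polynomial formed from the large terms is thus at most $Cse^{s/2}$ on $E$, while $|a_0|\ge e^s/2$. By (F1) there are at least $cs$ large terms. Each contributes at least $s/(2d)$ to $\Phi(4\ell)$. Summing over the residue classes proves (12).

**Step 3: Cutting out the peak.** Choose $k_0=k_0(K,\rho)$ so that $c_1(1+\eta)^{k_0}>16(k_0+1)/\eta$, and put $A=8(k_0+1)/\eta$. For $|t|\le Asd$, (11) gives $|f(t)|\le e^{2s}/4$. Thus $\Phi(4k\ell)\le16ks^2/\eta$ for $k\le k_0+1$. Together with (12), this shows that some $R\in\{4\ell,8\ell,\dots,4k_0\ell\}$ satisfies

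$$\Phi(R+4\ell)\le(1+\eta)\Phi(R). \tag{13}$$

Define the sets of blocks

$$I=\{-R,\dots,R-1\},\qquad J=\{-R-4\ell,\dots,R+4\ell-1\},$$

and let $L=|J|$. Then $\ell\le L\le As$.

Let $\chi$ be the indicator of $[-(R+3\ell)d,(R+3\ell)d)$ convolved with the probability sequence proportional to $W(t/d)$. Set

$$g(t)=\sum_{k\in\mathbb Z}(\chi f)(t+kLd).$$

By (7) and (11), on the blocks of $J$ the terms with $k\ne0$ total at most $CL^2e^s\pi^{-2s}$. The same bound holds for $(1-\chi)|f|$ on $|t|\le(R+2\ell)d$. Consequently

$$|g|\le|f|+1\ \text{ on the blocks of }J,\qquad |g-f|\le1\ \text{ for }|t|\le(R+2\ell)d. \tag{14}$$

In particular, $|g|\le e^{2s}/2$ everywhere.

The linear map $f\mapsto g$ sends $F_S$ into the space $\mathcal V_0$ of $Ld$-periodic sequences with frequencies in $\Omega+[-\eta/d,\eta/d]$. Its dimension $n$ satisfies

$$n\le(\rho+2K\eta)L+K\le(\rho+3K\eta)L. \tag{15}$$

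Hence $g\in\mathcal V=\mathcal V_0+\mathbb C\tilde x$, where $\tilde x$ is the image of $x$. For each $R$, the space $\mathcal V$ is deterministic and its frequencies lie in $\Omega^+$.

For $j\in I$, (11) and (14) give $|(g-f)(t)|\le\omega(t/d-j)$ for all $t$. If $Y_j\le s$, then (4) and (10) yield

$$|(\Theta g)_j|\le\langle j\rangle+s\le2L. \tag{16}$$

**Step 4: A bounded number of points per block.** We will take a union bound over amplitude profiles of $g$. To keep their number independent of $d$, we record $g$ only on a multicoset pattern of the kind used in [9].

At most $12K^2$ nonzero multiples $\Delta$ of $1/d$ lie in $\Omega^+-\Omega^+$. Put $M=1000K^4$. There are $l_1,\dots,l_M\in\mathbb Z_d$ such that

$$\Big|\frac1M\sum_{r=1}^Me^{2\pi i\Delta l_r}\Big|\le\frac1{8K}\quad\text{for all these }\Delta. \tag{17}$$

Indeed, for independent uniform choices each average has second moment $1/M$, and Markov's inequality applies.

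For a shift $a\in\mathbb Z_d$, let $t_{j,r}$ be the point of block $j$ congruent to $l_r+a$. Put

$$Q_a(h)=\frac1M\sum_{j\in J}\sum_{r=1}^M|h(t_{j,r})|^2 .$$

Expand $h\in\mathcal V$ as $\sum_\xi c_\xi e^{2\pi i\xi t}$. There are at most $3L$ frequencies. Summation over $j$ removes every cross term except those with $d(\xi-\xi')\in\mathbb Z$, and each $\xi$ has at most $4K$ such partners. By (17), $Q_a(h)\ge\frac L2\sum_\xi|c_\xi|^2$. The Cauchy–Schwarz inequality now gives

$$\sup_t|h(t)|^2\le6\,Q_a(h)\qquad(h\in\mathcal V). \tag{18}$$

Sampling at the points $t_{j,r}$ therefore identifies $\mathcal V$ with a subspace of $\mathbb C^{LM}$. Let $p_{j,r}$ be the diagonal entries of the orthogonal projector onto this subspace. Since $\mathcal V_0$ is invariant under all integer translations, its corresponding entries are numbers $p_r$ independent of $j$ and $a$. Since $\dim\mathcal V\le n+1$,

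$$\sum_rp_r=\frac nL,\qquad p_{j,r}\ge p_r,\qquad\sum_{j,r}(p_{j,r}-p_r)\le1. \tag{19}$$

**Step 5: Exposing the weights one block at a time.** Set $\varepsilon=\min\{1,(1-\rho)c_1/(24A)\}$. Fix $R$, $a$ and an array $u=(u_{j,r})$ with entries in $\{0,\varepsilon s,\dots,\lceil2/\varepsilon\rceil\varepsilon s\}$. There are at most $e^{Cs}$ such arrays. Nothing in this step refers to $f$.

Define positive definite forms on $\mathcal V$ by

$$B_{-R}(h)=\frac1M\sum_{j\in J}\sum_re^{-2u_{j,r}}|h(t_{j,r})|^2,\qquad B_{j+1}(h)=B_j(h)+|(\Theta h)_j|^2\quad(j\in I).$$

Determinants are taken relative to $Q_a$. Applying concavity of the logarithm to each vector of an orthonormal eigenbasis of $B_{-R}$ gives

$$\log\det B_{-R}\ge-2\sum_{j,r}p_{j,r}u_{j,r}. \tag{20}$$

The rank-one update formula gives

$$\frac{\det B_{j+1}}{\det B_j}=1+\max_{B_j(h)\le1}|(\Theta h)_j|^2. \tag{21}$$

Let $[h]_j$ denote the $\lceil\varepsilon d\rceil$th largest modulus of $h$ in block $j$, and put $V_j=\max\{[h]_j:B_j(h)\le1\}$. Choose a maximizer $h^{(j)}$ as a measurable function of $\theta_{-R},\dots,\theta_{j-1}$. Define

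$$X_j=\min\Big\{2s,\ \log^+\frac{V_j}{|(\Theta h^{(j)})_j|}\Big\},$$

with $X_j=0$ if $V_j=0$. This measures how nearly the new weights annihilate a signal selected before they were drawn.

Since $L\le m$, the weights indexed by $I$ are independent. By (F3),

$$\mathrm P(X_j>\tau\mid\theta_{-R},\dots,\theta_{j-1})\le C(e^{-\tau}+e^{-H/2}).$$

Take $\beta=\min(s,H)/(4s)$. Then $\beta\le1/4$ and $e^{2s\beta}e^{-H/2}\le1$. Integrating the tail over $0\le\tau\le2s$ shows that the conditional mean of $e^{\beta X_j}$ is at most $C$. With $c_2=(1-\rho)c_1/4$, we obtain

$$\mathrm P\Big(\sum_{j\in I}X_j\ge c_2s^2\Big)\le\exp\big(Cs-\tfrac14c_2\,s\min(s,H)\big). \tag{22}$$

Let $\mathcal E_a$ be the union of the events in (22) over all $R$ and $u$. It obeys the same bound with a larger $C$.

**Step 6: A peak forces many near-annihilations.** Suppose block 0 is a peak and $Y_j\le s$ for $|j|\le As/2$. We show that $\mathcal E_a$ occurs for at least $\eta d/2$ shifts $a$.

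Take $R$ and $g$ from Step 3. By (13), (14) and (19), the average over $a$ of $\sum_{j,r}p_r\log^+|g(t_{j,r})|$ is at most

$$\frac nL\big((1+\eta)\Phi(R)+L\big).$$

By Markov's inequality, at least $\eta d/2$ shifts give a value at most $1+\eta$ times this bound. Fix one of them, and let $u_{j,r}$ be $\log^+|g(t_{j,r})|$ rounded up to a multiple of $\varepsilon s$. Equations (6), (15) and (19) give

$$\sum_{j,r}p_{j,r}u_{j,r}\le\frac{1+\rho}2\,\Phi(R)+\varepsilon sL+Cs. \tag{23}$$

The choice of $u$ and (16) imply $B_j(g)\le5L^3$ for every $j$. Thus $V_j\ge[g]_j/\sqrt{5L^3}$. Put $v_j=\log^+[g]_j$, which is at most $2s$. From (21),

$$\log\frac{\det B_{j+1}}{\det B_j}\ge2(v_j-X_j)-\log(5L^3). \tag{24}$$

If $v_j=0$ or $X_j=2s$, this holds because the right side is negative. Otherwise it follows by testing (21) with $h^{(j)}$.

In the other direction, (10) and (18) give $B_R\le(1+6Ls^2)Q_a$. Hence $\log\det B_R\le Cs\log s$. Summing (24) and using (20), we find

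$$\sum_{j\in I}X_j\ge\sum_{j\in I}v_j-\sum_{j,r}p_{j,r}u_{j,r}-Cs\log s. \tag{25}$$

Fewer than $\varepsilon d$ entries of block $j$ exceed $[g]_j$ in modulus. By (14), it follows that

$$\sum_{j\in I}v_j\ge\Phi(R)-2\varepsilon sL-L .$$

Substituting this and (23) into (25), and then using (12), gives

$$\sum_{j\in I}X_j\ge\frac{1-\rho}2\,\Phi(R)-3\varepsilon As^2-Cs\log s\ge c_2s^2 .$$

So $\mathcal E_a$ occurs, as claimed.

Finally, let $\mathcal B_0(s)$ be the event that some $Y_j$ with $|j|\le As/2$ exceeds $s$, or that at least $\eta d/2$ of the events $\mathcal E_a$ occur. Properties 1 and 2 follow from the construction. The second alternative has probability at most $(2/\eta)\max_a\mathrm P(\mathcal E_a)$. Property 3 therefore follows from (9) and (22) when $s_0$ is large enough. ∎

### 3.4 THE FOLDING LOSS

We use Lemma 2 with $\rho$ replaced by $\rho_1=(1+\rho)/2$. Enlarge $s_0$ to an integer with $cs_0\ge30$, and put $d_0=e^{s_0}$. Under the hypotheses of Theorems 1–3,

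$$\mathrm P(\mathcal B_i(s))\le e^{-30s}\qquad(s_0\le s\le m/A). \tag{26}$$

*Proof of Theorem 1.* Take $x=0$ and $s=\lfloor(\Lambda-\log6)/2\rfloor$. Lemmas 1 and 2 give

$$\mathrm E\,\nu_S(e^{-\Lambda})\le6m\exp(-cs\min(s,H)).$$

The factor 6 is absorbed by decreasing $c$. ∎

*Proof of Theorem 2.* Cut $\mathbb Z_N$ into consecutive cells of $\lfloor(1-\rho)m/(4K)\rfloor$ bins, the last possibly shorter. For $S\in\mathcal S$, let $S^+$ be the union of the cells that meet $S$. It has at most $\rho_1m$ bins in at most $K$ bands. The number of possible covers $S^+$ is bounded independently of $m$. Eigenvalue interlacing gives $\operatorname{tr}G_S^{-1}\le\operatorname{tr}G_{S^+}^{-1}$, so it suffices to treat one cover.

Fix $x$ as in Theorem 3, or take $x=0$, and let $s_*=\lfloor(\log m)/10\rfloor$. By (26), with probability tending to one no event $\mathcal B_i(s_*)$ occurs for any cover. Lemma 1 then gives

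$$\|f\|^2\le3m^{1/5}\|\Theta f\|^2\quad\text{for all }S\in\mathcal S\text{ and }f\in F_S+\mathbb Cx. \tag{27}$$

For Gaussian weights, the same argument with $s=\lceil C\sqrt{\log m}\rceil$ proves the stated bound on $\lambda_{\min}$.

On the event above, $G_{S^+}$ has no eigenvalue at or below $e^{-2s_*}/6$. Group its eigenvalues between the levels $e^{-2s}/6$ and apply Lemma 1. This gives

$$\operatorname{tr}G_{S^+}^{-1}\le6e^{2s_0}m+36e^2\sum_{i\in\mathbb Z_m}U_i,\qquad U_i=\sum_{s=s_0}^{s_*}e^{2s}\mathbf 1_{\mathcal B_i(s)} .$$

By (26), $(\mathrm E\,U_i^2)^{1/2}\le\sum_{s\ge1}e^{-13s}\le1$. Two of the $U_i$ are independent when their cyclic distance exceeds $As_*$. Their sum therefore has mean at most $m$ and variance $O(m\log m)$. Chebyshev's inequality yields, with probability tending to one,

$$\max_{S\in\mathcal S}\operatorname{tr}G_S^{-1}\le Cm. \tag{28}$$

Together with (2), this proves the theorem. ∎

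### 3.5 RECONSTRUCTION WITH UNKNOWN BANDS

*Proof of Theorem 3.* Condition on weights satisfying (27) and (28). The vector $e=\Theta v$ is white Gaussian.

For $S\in\mathcal C$, let $P_S^\perp$ project onto the orthogonal complement of $\Theta F_S$. Its rank is $m-q$ for every $S$. Let $x_S,n_S\in F_S$ be the least-squares fits to $\Theta x$ and $e$, and put $r_S=\Theta(x-x_S)$. Then $\hat x=x_{\hat S}+n_{\hat S}$, and

$$\|P_S^\perp y\|^2=\|r_S\|^2+2\operatorname{Re}\langle r_S,e\rangle+\|P_S^\perp e\|^2. \tag{29}$$

By the Hanson–Wright inequality [16], a Hermitian form $e^*Be$ deviates from $\sigma^2\operatorname{tr}B$ by more than $t\sigma^2\|B\|_F$ with probability at most $2e^{-ct}$, for $t\ge1$. There are polynomially many supports, and $\|G_S^{-1}\|_F\le3m^{7/10}$. Using also the Gaussian tail bound, we have with probability tending to one, for all $S\in\mathcal C$,

$$|\langle r_S,e\rangle|\le\sigma\|r_S\|\log m,$$

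$$\big|\,\|P_S^\perp e\|^2-\sigma^2(m-q)\big|\le\sigma^2\sqrt m\log^2m,$$

$$\|n_S\|^2\le\sigma^2\big(\operatorname{tr}G_S^{-1}+3m^{7/10}\log^2m\big).$$

Since $r_{S_0}=0$ and $\hat S$ minimizes (29), the first two bounds give $\|r_{\hat S}\|^2\le3\sigma^2\sqrt m\log^2m$ for large $m$.

The error $x-x_{\hat S}$ may occupy more than $m$ bins. However, it belongs to $F_{\hat S}+\mathbb Cx$, so (27) applies:

$$\|x-x_{\hat S}\|^2\le9\sigma^2m^{7/10}\log^2m .$$

The third bound and (28) give $\|n_{\hat S}\|^2\le C\sigma^2m$. Hence $\|\hat x-x\|^2\le C\sigma^2q$. None of the probability bounds depends on $x$, $\sigma$ or $\mathcal C$. ∎

### 3.6 LOWER BOUNDS

We use the Dolph–Chebyshev pulse [18]. For $0<b<1$, it is the sequence $w$ supported on $\{0,\dots,k\}$ with transform

$$\hat w(\xi)=e^{-\pi ik\xi}\,T_k\!\left(\frac{\cos\pi\xi}{\cos(\pi b/2)}\right),$$

where $T_k$ is the Chebyshev polynomial. Outside an arc of length $b$ we have $|\hat w|\le1$. Also

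$$|\hat w(0)|^2\ge\frac{\gamma^k}4,\qquad \gamma=\frac{1+\sin(\pi b/2)}{1-\sin(\pi b/2)}.$$

On any cycle longer than $k$, the fraction of the pulse's energy outside that arc is therefore at most

$$4(k+1)\gamma^{-k}. \tag{30}$$

Modulation moves the arc to any position.

*Proof of Theorem 4(a).* Constants in this proof may depend on $d$. For large $m$, the support $S$ contains all bins of an arc of length $\rho/(2Kd)$. Divide the record into $\lfloor m/L\rfloor$ disjoint runs of $L$ blocks. For $L\ge C'$, (30) provides on each run a pulse $w$ of unit norm within distance $\delta=e^{-c'L}$ of $F_S$.

Call a run *bad* if $|(\Theta w)_j|\le\delta|w_j|$ on all its blocks. On one block this holds whenever the projection of $\theta_j$ onto the span of $\operatorname{Re}w_j$ and $\operatorname{Im}w_j$ has length at most $\delta$. For $d\ge3$, that event has probability at least $c'\delta^2$. The runs are thus bad independently, each with probability at least $e^{-C'L^2}$.

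Suppose $r$ runs are bad. Their pulses are orthonormal, and $\|\Theta w\|\le\delta\|w\|$ on their span. The squared distance to $F_S$ is a quadratic form of trace at most $r\delta^2$ on this span. It is therefore at most $2\delta^2\|w\|^2$ on a subspace of dimension at least $r/2$.

Project this subspace onto $F_S$ and use $\|\Theta f\|\le\sqrt d\,\|f\|$. The min–max principle gives $\nu_S(C'\delta^2)\ge r/2$. Taking $L$ proportional to $\Lambda$ proves the first assertion. If $L$ is a sufficiently small multiple of $\sqrt{\log m}$, a bad run exists with probability tending to one, which proves the second. ∎

*Proof of Theorem 4(b).* Here $N=2m$. Choose $S\in\mathcal S$ containing $D\cup(D+m)$, where $D$ is a band of $\lfloor q/2\rfloor$ bins. If an $m$-periodic sequence $z$ has frequency bins in $D$, then

$$f(2j)=z(j),\qquad f(2j+1)=-z(j)$$

defines a signal in $F_S$ with $\|f\|^2=\sum_j|z(j)|^2$. Its output vanishes on each block whose two weights agree. On other blocks it has modulus $\sqrt2\,|z(j)|$.

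With probability tending to one, the weights agree on $k+1$ consecutive blocks, where $k=\lfloor0.99\log_2m\rfloor$. Place a pulse with $b=0.24$ on these blocks, with its arc inside $D$. This is possible because $\rho/2\ge1/4$. Let $z$ be its projection onto the bins of $D$.

For this $b$ we have $\gamma>2.165$, so (30) gives $\lambda_{\min}(G_S)\le m^{-1.1}$ for large $m$. Therefore $\mathcal L(S)\ge2/(q\lambda_{\min}(G_S))\ge m^{1/10}$. ∎

## 4. FUTURE WORK

**Size of the constants.** The proof makes no attempt to optimize $C$ or $d_0$, and the values it gives are too large for design purposes. A dense Gaussian front end has loss of order $d/(1-\rho)$. We do not know whether the demodulator has the same dependence on $\rho$.

**Scattered supports.** The localization argument needs a bounded number of bands. It remains open whether comparable bounds hold for arbitrary supports of size $\rho m$. Our results also assume the periodic model and exactly known weights.

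**Sign weights at small downsampling factors.** The example in Theorem 4(b) uses two bands that alias onto each other. It does not settle the case of a single band with small $d$.

## 5. SUMMARY

In the periodic model with a fixed number of bands, the Gaussian random demodulator operates at any fixed occupancy below 100 percent with folding loss within a constant factor of the linear optimum. Variable projection attains this order of loss for each fixed signal without knowing the bands. Sign weights do the same when the downsampling factor is large enough.

The reason is that a signal amplified by $e^s$ must be large on order $s$ blocks, while it has only about $\rho$ degrees of freedom per block. The remaining measurements must nearly annihilate it by chance. For Gaussian weights this has probability at most $e^{-cs^2}$, which outweighs the amplification.

## REFERENCES

[1] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

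[2] K. W. Forsythe, J. I. Goodman, M. R. Green, B. A. Miller, G. M. Raz, and J. H. Jackson, "Analog-to-Information Study Phase Final Report," Project Report A2I-1, MIT Lincoln Laboratory, 2007.

[3] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Bandlimited field reconstruction for wireless sensor networks," arXiv:0707.1954, 2007.

[4] E. Arias-Castro and Y. C. Eldar, "Noise folding in compressed sensing," *IEEE Signal Process. Lett.*, vol. 18, 2011.

[5] M. A. Davenport, J. N. Laska, J. R. Treichler, and R. G. Baraniuk, "The pros and cons of compressive sensing for wideband signal acquisition: Noise folding versus dynamic range," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[6] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

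[8] M. A. Davenport and M. B. Wakin, "Compressive sensing of analog signals using discrete prolate spheroidal sequences," *Appl. Comput. Harmon. Anal.*, vol. 33, 2012.

[9] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996.

[10] D. Xiao and J. Wang, "Sub-Nyquist sampling for reaching theoretical minimal sampling rate boundary," arXiv:2604.24434, 2026.

[11] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[12] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[13] I. M. Lifshitz, "The energy spectrum of disordered systems," *Adv. Phys.*, vol. 13, 1964.

[14] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

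[15] T. Tao and V. Vu, "On random ±1 matrices: Singularity and determinant," *Random Structures Algorithms*, vol. 28, 2006.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[18] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, vol. 34, 1946.
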